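# Sharp variance bounds for low-order estimators of logistic tail dependence in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimensions, tail dependence parameters are usually estimated from pairs or other small tuples of variables. We determine what this costs in the $d$-variate logistic model with parameter $\theta\in(0,1)$ and unknown margins, letting first the sample size and then $d$ tend to infinity. Consider the weighted least squares estimators of Einmahl, Kiriliouk and Segers that use the top $k$ ranks of each margin and tuples of size at most $a$. If $a^2\log d=o(d)$, their smallest asymptotic variance, over all evaluation points and weights, is equivalent to
$$\frac{\theta^2}{k\,\Gamma(1-\theta)}\Big(\frac{\pi}{a^2\log(ed/a)}\Big)^{\theta}.$$
No regular, asymptotically linear estimator based on such tuples does better to first order. Without a restriction on the tuples, the local minimax bound is equivalent to $\theta\sin(\pi\theta)/(\pi kd^\theta)$. Weighted least squares reaches it if and only if $a/\sqrt{d/\log d}\to\infty$. For estimators based on extremal coefficients alone, the threshold is $\sqrt d$.

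## 1 Introduction

The dependence between the extremes of many variables is commonly described by a parametric model for the stable tail dependence function. Since full likelihoods are expensive, the parameter is mostly estimated from margins of low dimension. Examples are composite likelihoods (Huser et al., 2016) and the pairwise M-estimator of Einmahl, Kiriliouk, Krajina and Segers (2016).

Einmahl, Kiriliouk and Segers (2016), henceforth EKS, proposed a weighted least squares estimator that handles large tuples easily. It matches the empirical tail dependence function to the model at finitely many points. EKS find the optimal weights for given points, but leave the choice of the points open. In their simulations for the logistic model, triples give a smaller variance than pairs, yet the error of both hardly changes as the dimension grows to 30. Would better points and weights help, or are larger tuples necessary? If so, how large?

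We answer these questions for the logistic model with parameter $\theta\in(0,1)$. Call the reciprocal of the asymptotic variance of $\sqrt k(\hat\theta-\theta)$, computed at fixed $d$, the *information*. Its largest value has the following orders of magnitude, uniformly in $2\le a\le d$.

| Evaluation points | Largest information |
|---|---|
| extremal coefficients of at most $a$ variables | $\min(a^2,d)^\theta$ |
| points of $[0,1]^d$ with at most $a$ positive coordinates | $\min(a^2\log d,\,d)^\theta$ |

In each row we find the exact constant on both sides of the transition. We also prove matching lower bounds on the variance for much larger classes of estimators. In particular, pairwise estimators can be improved by a factor of order $(\log d)^\theta$ and no more, whereas a factor of order $d^\theta$ is available.

The earlier evidence on this question that we know of is numerical. Castruccio et al. (2016) compare composite likelihoods of all orders for the logistic model in dimension 11. Huser et al. (2016) observe that the efficiency of pairwise likelihoods declines with $d$. For Archimedean copulas, Hofert et al. (2012) report that the gain from a larger dimension is smaller when the margins are unknown. On the theoretical side, Cox and Reid (2004) showed that pairwise likelihood need not profit from a growing number of equicorrelated variables. Bücher et al. (2026) linearize empirical tail dependence functions and M-estimators in growing dimension. These results describe given estimators and do not optimize over all estimators of a given order.

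Several of our ideas have antecedents elsewhere. The threshold $\sqrt d$, and the Chebyshev polynomials behind it, appear in approximate inclusion–exclusion (Linial and Nisan, 1990). The extra logarithm is akin to those in the prediction of unseen species (Orlitsky et al., 2016) and in the Markov inequality for polynomials with bounded coefficients (Borwein and Erdélyi, 1997). Complex analysis is an established tool for such extrapolation problems; see Jana et al. (2020). The Fisher information of the Sibuya law, which gives our unrestricted bound, also governs inference for Ewens–Pitman partitions (Koriyama et al., 2022; Koriyama, 2025).

Section 2 contains the setting and the results. Section 3 relates them to the simulations of EKS and to the case of known margins. The proofs are in the appendix.

## 2 Information on the tail dependence parameter

### 2.1 Setup

Let $X_1,\dots,X_n$ be a random sample from a distribution on $\mathbb R^d$ with continuous margins and stable tail dependence function
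$$\ell(x;\theta)=(x_1^{1/\theta}+\dots+x_d^{1/\theta})^\theta .$$
The true value $\theta\in(0,1)$ is fixed throughout. Let $k=k_n$ be integers with $k\to\infty$ and $k/n\to0$. With $R_{ij}$ the rank of $X_{ij}$ in column $j$, put
$$\hat\ell(x)=\frac1k\sum_{i=1}^n\mathbf 1\{R_{ij}>n+\tfrac12-kx_j\text{ for some }j\}.$$

A *design* is a finite set of points $c_1,\dots,c_q\in[0,1]^d$, each having at least two positive coordinates. The bound 1 is a normalization, since rescaling the points amounts to changing $k$. The *order* of the design is the largest number of positive coordinates of one of its points.

Write $L(\eta)=(\ell(c_m;\eta))_m$ and $\hat L=(\hat\ell(c_m))_m$. Given positive definite matrices $\Omega(\eta)$, the estimator $\hat\theta$ of EKS minimizes $(\hat L-L(\eta))^T\Omega(\eta)(\hat L-L(\eta))$.

If $k$ grows slowly enough for the bias to be negligible, then $\sqrt k(\hat L-L(\theta))$ is asymptotically $\mathcal N_q(0,\Sigma)$ (Einmahl et al., 2012, Theorem 4.6). Here $\Sigma$ is the covariance matrix of the variables $W(c_m)-\sum_j\dot\ell_j(c_m)W(c_{mj}e_j)$, where $\dot\ell_j=\partial\ell/\partial x_j$ and $W$ is a centred Gaussian process with covariance $\ell(x)+\ell(y)-\ell(x\vee y)$. For smooth weights with eigenvalues bounded away from zero, Theorem 2.2 of EKS then gives
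$$\sqrt k(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,M),\qquad M=\frac{\beta^T\Sigma\beta}{(\beta^T\dot L(\theta))^2},\qquad \beta=\Omega(\theta)\dot L(\theta).\tag{2.1}$$

Let $I_{d,a}$ be the supremum of $1/M$ over all weights and all designs of order at most $a$. Let $I^{\rm ec}_{d,a}$ be the same supremum when every point is the indicator vector $e_J$ of a set $J\subset\{1,\dots,d\}$. These are the *extremal coefficients estimators*.

### 2.2 Influence functions and their order

We use the tail version of the positive stable mixture representation of the logistic model (Hougaard, 1986). Under $\mathbb P_w$, let $Y_1,\dots,Y_d$ be independent exponential variables with rate $w$, each replaced by $\infty$ if it exceeds 1. Put
$$N=\#\{j:Y_j\le1\},\qquad \sigma=\sum_j(Y_j\wedge1),\qquad \rho_\eta(dw)=\frac{\eta\,w^{-1-\eta}}{\Gamma(1-\eta)}\,dw\quad(w>0).$$
Let $\Lambda_\eta$ be the restriction of $\int\mathbb P_w\,\rho_\eta(dw)$ to $\{N\ge1\}$. We drop the subscript when $\eta=\theta$ and write $\|\cdot\|$ for the norm of $L^2(\Lambda)$. Functions in this space are set equal to zero on $\{N=0\}$.

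For $c\in[0,1]^d$, let $A_c=\{Y_j\le c_j^{1/\theta}\text{ for some }j\}$. Since $\int(1-e^{-sw})\rho(dw)=s^\theta$, we have $\Lambda(A_c)=\ell(c;\theta)$, and $\Lambda$ has total mass $d^\theta$. Hence $\Sigma$ is the Gram matrix of the functions
$$f_c=\mathbf 1_{A_c}-\sum_j\dot\ell_j(c)\,\mathbf 1\{Y_j\le c_j^{1/\theta}\}$$
at the design points.

With respect to the $d$-fold product of Lebesgue measure plus a unit mass at $\infty$, the density of $\Lambda_\eta$ is $\eta\,\Gamma(N-\eta)\sigma^{\eta-N}/\Gamma(1-\eta)$. Up to an additive constant, its score at $\theta$ is
$$\zeta=\log\sigma-\psi(N-\theta),$$
where $\psi$ is the digamma function. Put $D(f)=\Lambda(f\zeta)$.

Euler's identity gives $\Lambda f_c=0$. Differentiating $\Lambda_\eta(A_c)=(\sum_jc_j^{1/\theta})^\eta$ in $\eta$, for $c$ and for each $c_je_j$, gives $D(f_c)=\partial\ell(c;\theta)/\partial\theta$. Moreover, every $\beta$ with $\beta^T\dot L>0$ arises in (2.1) from some constant positive definite $\Omega$. Therefore
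$$I_{d,a}=\sup_{f\in\mathcal V_a\setminus\{0\}}\frac{D(f)^2}{\|f\|^2},\tag{2.2}$$
where $\mathcal V_a$ is the closed span of the $f_c$ for which $c$ has at most $a$ positive coordinates.

Let $\mathcal F_a$ be the closed span of the corresponding indicators $\mathbf 1_{A_c}$. By the $\pi$–$\lambda$ theorem, $\mathcal F_a$ contains every square-integrable function of at most $a$ coordinates that vanishes when these coordinates are all infinite. Define
$$I^*_{d,a}=\sup\Big\{\frac{D(f)^2}{\|f\|^2}:f\in\mathcal F_a\setminus\{0\},\ \Lambda f=0\Big\},\qquad I_d^*=I^*_{d,d}.$$
Then
$$I^{\rm ec}_{d,a}\le I_{d,a}\le I^*_{d,a}\le I_d^*=\|\zeta^\circ\|^2,\qquad \zeta^\circ=\zeta-d^{-\theta}\Lambda\zeta.$$

### 2.3 Lower bounds for general estimators

The starred quantities are information bounds, already in a family with a single unknown marginal parameter. Mix $d$ independent, uncensored exponentials of rate $w$ over $\rho_\eta$, and restrict the result to $\{\min_jz_j\le1/d\}$. This is a probability measure. If $Z$ has this law, let $F_{\eta,\gamma}$ be the law of $(\gamma/Z_1,\dots,\gamma/Z_d)$, for $\gamma>0$. It has continuous margins and tail dependence function $\ell(\cdot\,;\eta)$.

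Call an estimator $\tilde\theta_n$ *regular of order $a$* if it has the following two properties.

1. For some $f\in\mathcal F_a$, we have under $F_{\theta,1}$
$$\sqrt k(\tilde\theta_n-\theta)=k^{-1/2}\sum_{i=1}^nf(Y_{i1},\dots,Y_{id})-\sqrt k\,\Lambda f+o_p(1),$$
where $Y_{ij}=(n/k)^{1/\theta}/X_{ij}$, replaced by $\infty$ if it exceeds 1.
2. For $\eta_n=\theta+h/\sqrt k$, the limit law of $\sqrt k(\tilde\theta_n-\eta_n)$ under $F_{\eta_n,\gamma_n}$ depends neither on $h$ nor on $(\gamma_n)$.

The definition does not refer to least squares. It covers any regular $a$-wise composite likelihood estimator or M-estimator that admits such an expansion.

**Theorem 2.1 (Information bounds).** *In (i) and (ii), let $d\ge2$ be fixed.*

*(i) If $\tilde\theta_n$ depends only on the $k+1$ largest observations of each column and on the rows in which they occur, then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|\eta-\theta|\le K/\sqrt k,\ \gamma>0}\mathbb E_{F_{\eta,\gamma}}\big[k(\tilde\theta_n-\eta)^2\wedge K\big]\ge1/I_d^*.$$

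*(ii) If $\tilde\theta_n$ is regular of order $a$, its asymptotic variance $\|f\|^2$ is at least $1/I^*_{d,a}$.*

*(iii) As $d\to\infty$, we have $I_d^*\sim\dfrac{\pi}{\theta\sin(\pi\theta)}\,d^\theta$.*

### 2.4 The best variance at a given order

Put
$$t_{d,a}=\frac{a^2}{\pi}\log\frac{ed}{a},\qquad\kappa_\theta=\frac{\Gamma(1-\theta)}{\theta^2}.$$

**Theorem 2.2 (Arbitrary points).** *In (i) and (ii), let $d\to\infty$ and $2\le a=a_d\le d$.*

*(i) If $a^2\log d=o(d)$, then $I_{d,a}\sim I^*_{d,a}\sim\kappa_\theta\,t_{d,a}^\theta$.*

*(ii) Each of the relations $I_{d,a}\sim I_d^*$ and $I^*_{d,a}\sim I_d^*$ holds if and only if $a^2(\log d)/d\to\infty$.*

*(iii) For all $2\le a\le d$, both $I_{d,a}$ and $I^*_{d,a}$ lie between two positive multiples of $\min(a^2\log d,d)^\theta$. The multiples depend only on $\theta$.*

Part (i) includes fixed $a$. Taking $a=2$ and using the reflection formula for the gamma function gives the following.

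**Corollary 2.3 (Pairs).** *As $d\to\infty$,*
$$\frac{I_{d,2}}{I_d^*}\sim\frac{I^*_{d,2}}{I_d^*}\sim\frac1{\Gamma(1+\theta)}\Big(\frac{4\log d}{\pi d}\Big)^\theta .$$

The mechanism is as follows. About $kT^\theta$ observations have a latent intensity $w$ of order $1/T$. They produce exceedances as long as $T$ is at most of order $d$, so weak events carry most of the information. A statistic of order $a$ cannot resolve intensities below $1/t_{d,a}$ without acquiring a large variance from stronger events.

### 2.5 Extremal coefficients

**Theorem 2.4 (Extremal coefficients).** *In (i) and (ii), let $d\to\infty$ and $2\le a=a_d\le d$.*

*(i) If $a\to\infty$ and $a^2=o(d)$, then $I^{\rm ec}_{d,a}\sim\kappa_\theta\,a^{2\theta}$.*

*(ii) We have $I^{\rm ec}_{d,a}\sim I_d^*$ if and only if $a^2/d\to\infty$.*

*(iii) For all $2\le a\le d$, $I^{\rm ec}_{d,a}$ lies between two positive multiples of $\min(a^2,d)^\theta$. The multiples depend only on $\theta$.*

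Thus, for $\sqrt{d/\log d}\ll a\ll\sqrt d$, the efficiency of the best extremal coefficients estimator tends to zero. General points with the same tuple size give an efficiency tending to one.

**Remark 2.1.** The theorems concern the variance in (2.1), so $n$ tends to infinity before $d$ does. They do not say how large $k$ must be for (2.1) to be accurate, nor do they address bias. The nearly optimal designs in Theorem 2.2 depend on $\theta$ and may have many points.

## 3 Examples

### 3.1 Tuples of a single size

In their logistic simulations, EKS use all sets $J$ of one size $a\in\{2,3\}$, with equal weights. For general $a$, the corresponding $f$ is the average of the $f_{e_J}$ with $|J|=a$. It satisfies
$$D(f)=a^\theta\log a,\qquad \mathbb E_wf=1-e^{-aw}-a^\theta(1-e^{-w}).$$
Now $\|f\|^2=\int(\mathbb E_wf)^2d\rho+\int\operatorname{Var}_w(f)\,d\rho$. The last term is at most $(a/d)\|f_{e_J}\|^2$, because $f$ is a U-statistic under $\mathbb P_w$. Evaluating the first term gives
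$$M\ge M_\infty(a):=\frac{(2-2^\theta)(1+a^\theta)-2\{1+a^\theta-(1+a)^\theta\}}{a^\theta(\log a)^2},$$
and $M\to M_\infty(a)$ as $d\to\infty$. For $\theta=0.3$, this floor is $0.057$ for pairs and $0.053$ for triples. A positive floor agrees with the flat error curves that EKS report.

As $a\to\infty$, we have $M_\infty(a)\sim(2-2^\theta)/(\log a)^2$. These estimators therefore have information $O((\log a)^2)$, even for $a=d$. The polynomial gain in Theorem 2.4 comes from weighting tuples of different sizes against each other.

### 3.2 Known margins

If the margins $F_j$ are known, one can compute $Y_{ij}=\{(n/k)(1-F_j(X_{ij}))\}^{1/\theta}$ and use the pairwise estimating function
$$f=\binom d2^{-1}\sum_{i<j}\mathbf 1\{Y_i\wedge Y_j\le\tfrac12\}-\frac Nd .$$
Since $\mathbb E_wf=0$ for all $w$, we have $\|f\|^2=O(1/d)$. When the parameter is $\eta$, the mean of $f$, multiplied by $n/k$, tends to $2^{\eta-\theta}-1$. The ratio of squared slope to variance is thus at least a multiple of $d$. So the bounds of order $(\log d)^\theta$ and $d^\theta$ are both caused by the unknown margins.

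## A Proofs

Positive constants $C$ and $c$ may depend on $\theta$ and on fixed auxiliary quantities, but not on $d$. We often use that $1\wedge v$ is $\rho$-integrable and that
$$\int\phi(w)\rho(dw)=T^\theta\int\phi(v/T)\rho(dv).$$

For $f\in L^2(\Lambda)$, put $g_f(w)=\mathbb E_wf$. Under the joint measure $\rho(dw)\mathbb P_w(dy)$, the conditional law of $w$ given $Y$ is gamma with shape $N-\theta$ and rate $\sigma$, provided $N\ge1$. So $\zeta$ is the conditional mean of $-\log w$, and
$$\Lambda f=\int g_f\,d\rho,\qquad D(f)=-\int g_f(w)\log w\,\rho(dw),\qquad\|f\|^2\ge\int g_f^2\,d\rho.\tag{A.1}$$
The density $w^Ne^{-w\sigma}$ of $\mathbb P_w$ also makes sense for complex $w$. Hence $g_f$ is entire, $g_f(0)=0$, and $f\mapsto g_f(z)$ is continuous on $L^2(\Lambda)$.

**Proof of Theorem 2.1.** For $h,b\in\mathbb R$, let $\eta_n=\theta+h/\sqrt k$ and define $\gamma_n$ by
$$\{\gamma_n(k/n)^{1/\theta}\}^{\eta_n}=(k/n)e^{b/\sqrt k}.$$
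For large $n$, the censored vector $(Y_{ij})_j$ has law $(k/n)e^{b/\sqrt k}\Lambda_{\eta_n}$ on $\{N\ge1\}$. The number of rows in this set is binomial. Given that number, these rows are a sample from $d^{-\eta_n}\Lambda_{\eta_n}$, a family that is differentiable in quadratic mean. The log-likelihood ratio of the censored data against $h=b=0$ is therefore
$$k^{-1/2}\sum_i\phi(Y_{i1},\dots,Y_{id})-\sqrt k\,\Lambda\phi-\tfrac12\|\phi\|^2+o_p(1),\qquad\phi=h\{\zeta+\theta^{-1}+\psi(1-\theta)\}+b.$$

(ii) By Le Cam's third lemma, regularity forces $\Lambda(f\phi)=h$ for all $h$ and $b$. So $\Lambda f=0$ and $D(f)=1$, which gives the bound.

(i) In this locally asymptotically normal experiment, the efficient information for $h$ is $\|\zeta^\circ\|^2=I_d^*$. Repeat the construction with $(1+\delta)k$ in place of $k$. With probability tending to one, every column then has at least $k+1$ uncensored entries, in which case $\tilde\theta_n$ is a function of the censored data. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives the lower bound $1/\{(1+\delta)I_d^*\}$. Let $\delta\downarrow0$.

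(iii) Work under the probability measure $d^{-\theta}\Lambda$. Substituting $w=v/d$ shows that $N$ converges in law to the Sibuya distribution
$$p_m=\int\frac{e^{-v}v^m}{m!}\rho(dv)=\frac{\theta\,\Gamma(m-\theta)}{\Gamma(1-\theta)\,m!},\qquad m\ge1.$$
Its score is $\xi_m=\theta^{-1}+\psi(1-\theta)-\psi(m-\theta)$, which has mean zero.

Since $d-N\le\sigma\le d$, we have $\zeta-\log d=-\psi(N-\theta)+o_p(1)$. By Jensen's inequality, the fourth moment of $\zeta-\log d$ is at most $\int(\log v)^4(1-e^{-v})\rho(dv)<\infty$. Hence, for every bounded sequence $(u_m)$,
$$d^{-\theta}\|\zeta^\circ-u_N\|^2\to\sum_mp_m(\xi_m-u_m)^2.\tag{A.2}$$
Take $u=0$ and use $\sum_mp_m\xi_m^2=\pi/(\theta\sin\pi\theta)$ (Koriyama, 2025, Proposition 2.4). ∎

The other two theorems rest on five lemmas. Lemma A.1 limits how fast $g_f$ can vary, and Lemma A.2 solves the resulting extremal problem. Lemmas A.3 and A.4 construct functions in $\mathcal F_a$ that reach this limit. Lemma A.5 moves them into $\mathcal V_a$.

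**Lemma A.1 (Growth).** *Let $d\to\infty$ and assume one of the following:*

*(a) $t=t_{d,a}=O(d)$ and $f=f_d\in\mathcal F_a$;*

*(b) $t=a^2\to\infty$ and $f=f_d$ is a linear combination of the $\mathbf 1_{A_{e_J}}$ with $|J|\le a$.*

*Suppose $\|f\|^2=O(t^\theta)$ and put $G_d(z)=g_f(z/t)$. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\limsup_{d\to\infty}\sup_{|z|\le r}|G_d(z)|\le C_\varepsilon e^{(2+\varepsilon)\sqrt r}\qquad\text{for all }r>0.$$

*Proof.* (a) Put $\tilde G(z)=\int_0^1G_d(sz)\,ds$. Since $G_d=(z\tilde G)'$, Cauchy's estimate shows that it suffices to bound $\tilde G$. By (A.1), $\int G_d^2\,d\rho=O(1)$. The Cauchy–Schwarz inequality then gives
$$|\tilde G(x)|\le Cx^{\theta/2}\le C\sqrt{1+x},\qquad x\ge0.\tag{A.3}$$

Next we derive a bound on all of $\mathbb C$. For $w\in[1,2]$ and $z\in\mathbb C$, let $1+\chi$ be the ratio of the one-dimensional densities with parameters $z$ and $w$. Then $\mathbb E_w\chi=0$ and
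$$1+\mathbb E_w|\chi|^2\le e^2(1+|z|^2)e^{2(\operatorname{Re}z)_-}.$$
Expand $g_f(z)=\mathbb E_w[f\prod_j(1+\chi(Y_j))]$. If $f$ is a finite combination of the indicators spanning $\mathcal F_a$, products of more than $a$ factors $\chi(Y_j)$ contribute nothing. The remaining products are orthogonal, so
$$|g_f(z)|^2\le\mathbb E_wf^2\sum_{r\le a}\binom dr(\mathbb E_w|\chi|^2)^r\le\mathbb E_wf^2\,(ed/a)^a(1+\mathbb E_w|\chi|^2)^a.$$
Average over $w\in[1,2]$ and pass to the closure. With $\nu=\frac12\log(ed/a)$, we obtain for all $f\in\mathcal F_a$
$$|g_f(z)|\le C\|f\|\,\{e^{\nu+1}(1+|z|)e^{(\operatorname{Re}z)_-}\}^a.$$
Here $\nu\to\infty$, because $a=O(\sqrt d)$. Also $t=2a^2\nu/\pi$, so $\log t=o(a\nu)$. The bound increases along rays from the origin. Hence, for some $\varepsilon_d\to0$,
$$\log|\tilde G(t\nu\omega)|\le a\nu\{1+(\operatorname{Re}\omega)_-+\varepsilon_d\log(e+|\omega|)\},\qquad\omega\in\mathbb C.\tag{A.4}$$

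We combine (A.3) and (A.4) by the maximum principle. On the strip $0<\operatorname{Re}\varphi<\pi/2$, define
$$\omega=\frac2\pi\Big(\cos\varphi-\frac1{\cos\varphi}\Big),\qquad U=\frac2\pi\operatorname{Re}(\varphi+\tan\varphi).$$
These functions have the following properties.

- In the strip, $\operatorname{Re}\cos\varphi>0$. Moreover, $\omega$ is real only for real $\varphi$, and then $\omega<0$. So principal powers of $-\omega$ are holomorphic.
- On $\operatorname{Re}\varphi=0$, we have $\omega\ge0$ and $U=0$.
- On $\operatorname{Re}\varphi=\pi/2$, for $\varphi\ne\pi/2$, the number $\omega$ is imaginary, $|\omega|\ge4/\pi$, and $U=1$.
- We have $(\operatorname{Re}\omega)_-\le\frac2\pi\operatorname{Re}\sec\varphi\le U+\frac2\pi$, because $|\sec\varphi-\tan\varphi|=|\tan(\frac\pi4-\frac\varphi2)|\le1$.
- We have $|\omega|\to\infty$ as $\varphi\to\pi/2$ or $|\operatorname{Im}\varphi|\to\infty$.

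Consider the subharmonic function
$$\log|\tilde G(t\nu\omega)|-\log|1+\sqrt{-t\nu\omega}|-a\nu\{U+\varepsilon\operatorname{Re}\sqrt{-\omega}\}.$$
On the left side of the strip it is at most $C$, by (A.3). On the right side it is at most 0 for large $d$, by (A.4). For fixed $d$, it is bounded above by a multiple of $\log(e+|\omega|)$. Subtract $\delta\operatorname{Re}(-\omega)^{1/4}$, which is at least $\delta|\omega|^{1/4}/\sqrt2$, apply the maximum principle, and let $\delta\downarrow0$. The function is thus at most $C$ throughout the strip.

The map $\varphi\mapsto\omega$ is even, with $\omega\sim-2\varphi^2/\pi$ at the origin. So every small $\omega\notin[0,\infty)$ is the image of a small $\varphi$ in the strip, and there $U\le(\sqrt{8/\pi}+o(1))\sqrt{|\omega|}$. For $z=t\nu\omega$, we have $a\nu\sqrt{|\omega|}=\sqrt{\pi|z|/2}$. Therefore, uniformly for bounded $z$,
$$|\tilde G(z)|\le C(1+\sqrt{|z|})\exp\{(2+\varepsilon\sqrt{\pi/2}+o(1))\sqrt{|z|}\}.$$

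(b) Now $g_f(w)=p(1-e^{-w})$ for a polynomial $p$ of degree at most $a$, and $\int_0^1p(s)^2s^{-1-\theta}ds\le C\|f\|^2$. So $\tilde G(z)=\int_0^1p(sz/t)\,ds$ satisfies (A.3) on $[0,t]$. The function
$$\tilde G(t\sin^2\varphi)\,e^{2ia\varphi}\big/(1-ia\tan\varphi)$$
is bounded and holomorphic in the upper half-plane. Its modulus is at most $C$ on the real line, and hence on the whole half-plane. This gives $|\tilde G(z)|\le(C+o(1))(1+\sqrt{|z|})e^{2\sqrt{|z|}}$ locally uniformly. The claim follows from Cauchy's estimate and $t(1-e^{-z/t})\to z$. ∎

In particular, $|G_d(v)|\le Cv$ on $[0,1]$ for large $d$. Together with $\int G_d^2\,d\rho=O(1)$, this shows that if $G_d\to G$ locally uniformly or in $L^2(\rho)$, then
$$\int G_d\,d\rho\to\int G\,d\rho,\qquad\int G_d\log v\,d\rho\to\int G\log v\,d\rho.\tag{A.5}$$

**Lemma A.2 (The limit problem).** *Let $G$ be entire and real on $\mathbb R$, with $G(0)=0$ and $|G(z)|\le C_\varepsilon e^{(2+\varepsilon)\sqrt{|z|}}$ for every $\varepsilon>0$. If $G\in L^2(\rho)$ and $\int G\,d\rho=0$, then*
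$$\Big(\int G\log v\,d\rho\Big)^2\le\kappa_\theta\int G^2\,d\rho.$$
*The constant is optimal, even among finite real combinations of the functions $\sin^2\sqrt{\tau v}$, $0<\tau<1$, that have integral zero.*

*Proof.* First let $G(v)=\int\sin^2\sqrt{\tau v}\,\mu(d\tau)$ for a finite signed measure $\mu$ on $(0,1]$. For $0<\operatorname{Re}z<1$, the classical Mellin transform of $\sin^2$ gives
$$\int_0^\infty G(v)v^{-z-1}dv=\Gamma(1-z)B(z)\tilde\mu(z),\qquad B(z)=\frac{\sqrt\pi}{2z\,\Gamma(z+\frac12)},\qquad\tilde\mu(z)=\int\tau^z\mu(d\tau).\tag{A.6}$$
Put $H_0(z)=\Gamma(1-\theta+z)B(z)$ and $H=H_0\tilde\mu$. By Stirling's formula, $|H_0(z)|\asymp|z|^{-1/2-\theta}$ on $\operatorname{Re}z\ge\theta/2$. So $H$ belongs to the Hardy space $\mathcal H^2$ of this half-plane, and $H_0$ is an outer function.

On the boundary line, $|\Gamma(1-\theta+z)|=|\Gamma(1-z)|$. Plancherel's theorem therefore yields
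$$\|H\|_{\mathcal H^2}^2:=\frac1{2\pi}\int|H(\tfrac\theta2+is)|^2ds=\frac{\Gamma(1-\theta)}\theta\int G^2\,d\rho.$$
Evaluating (A.6) and its derivative at $\theta$ shows that $\int G\,d\rho=\theta H(\theta)$, and that $-\int G\log v\,d\rho$ equals $\theta H'(\theta)$ plus a constant multiple of $H(\theta)$.

Any $H\in\mathcal H^2$ with $H(\theta)=0$ factors as $H(z)=z^{-1}(z-\theta)H_1(z)$, where $H_1$ has the same norm. The reproducing kernel at $\theta$ is $1/z$. Hence
$$\theta^2|H'(\theta)|^2=|H_1(\theta)|^2\le\|H\|^2_{\mathcal H^2}/\theta,$$
with equality for $H(z)=(z-\theta)/z^2$. Projecting onto the hyperplane $H(\theta)=0$, we find for every mixture $G$ as above
$$\Big|\int G\log v\,d\rho\Big|\le\Big(\kappa_\theta\int G^2d\rho\Big)^{1/2}+C\Big|\int G\,d\rho\Big|.\tag{A.7}$$

Since $H_0$ is outer, the functions $\tau^zH_0(z)$, $0<\tau<1$, span a dense subspace of $\mathcal H^2$ (Lax, 1959). Their real combinations therefore approximate $(z-\theta)/z^2$. A small change in one coefficient makes the approximants vanish at $\theta$. This proves optimality.

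For general $G$, put $F(x)=G(x^2)\{\sin(\varepsilon x)/(\varepsilon x)\}^2$. This function is even, square-integrable on $\mathbb R$, and of exponential type at most $2+2\varepsilon$, with $F(0)=0$. By the Paley–Wiener theorem, $F(x)=\int_0^{2+2\varepsilon}\sin^2(ux/2)\phi(u)\,du$ for some square-integrable $\phi$. So (A.7) applies to $v\mapsto F(\sqrt v/(1+\varepsilon))$. Change variables, let $\varepsilon\downarrow0$, and use dominated convergence. ∎

**Lemma A.3 (One coordinate).** *Let $\mu$ be a probability measure with an infinitely differentiable density, compactly supported in $(0,1)$. Put $\Phi(v)=\int\sin^2\sqrt{\tau v}\,\mu(d\tau)$. For $\lambda\ge1$ there are real functions $h_\lambda$ on $(0,1]\cup\{\infty\}$, with $h_\lambda(\infty)=0$ and $|h_\lambda|\le Ce^{\pi\lambda/2}$, such that $q_\lambda(w)=\mathbb E_wh_\lambda(Y_1)$ satisfies*
$$\sup_{v>0}\frac{|q_\lambda(v/\lambda)-\Phi(v)|}{1\wedge v}\to0\qquad\text{as }\lambda\to\infty.$$

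*Proof.* For $\operatorname{Re}z>-1$, put
$$W_\lambda(z)=2^z\,\Gamma\Big(\frac{1+z+i\lambda}2\Big)\Gamma\Big(\frac{1+z-i\lambda}2\Big)\Big/\Big|\Gamma\Big(\frac{1+i\lambda}2\Big)\Big|^2.$$
Then $W_\lambda(0)=1$, and $\lambda^{-z}W_\lambda(z)\to1$ pointwise as $\lambda\to\infty$. For $z=x+is$ with $-\frac14\le x\le\frac32$, Stirling's formula gives
$$\begin{aligned}|W_\lambda(z)|&\le C\{(1+|\lambda+s|)(1+|\lambda-s|)\}^{x/2}e^{-\pi(|s|-\lambda)_+/2}\\&\le C\lambda^x(1+|s|)^2e^{-\pi(|s|-\lambda)_+/2}.\end{aligned}\tag{A.8}$$
For fixed $\lambda$, the duplication formula and Stirling's formula show that $BW_\lambda$ is bounded on $\operatorname{Re}z\ge\frac12$. Integration by parts shows that $\tilde\mu(z)$ decays faster than any power of $|z|$ on $\operatorname{Re}z\ge-\frac14$.

Define the real function
$$h_\lambda(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}B(z)\tilde\mu(z)W_\lambda(z)\,y^{-z}dz,\qquad y>0.$$
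Moving the line to the right shows that $h_\lambda(y)=0$ for $y>1$. For $y\le1$, move it to $\operatorname{Re}z=-\frac14$, crossing a pole with residue $\frac12$. On the new line, $|B(z)|\le Ce^{\pi|s|/2}$. So (A.8) gives $|h_\lambda|\le Ce^{\pi\lambda/2}$.

By Fubini's theorem and Mellin inversion of (A.6),
$$q_\lambda(v/\lambda)-\Phi(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=1/2}\Gamma(1-z)B(z)\tilde\mu(z)\{\lambda^{-z}W_\lambda(z)-1\}v^z\,dz.$$
The integrand has no pole at 0. For $v\ge1$, move the line to $\operatorname{Re}z=-\frac14$. For $v\le1$, move it to $\operatorname{Re}z=\frac32$; the pole at 1 contributes a constant times $(W_\lambda(1)/\lambda-1)v$. On both lines, $\Gamma(1-z)B(z)$ grows at most polynomially. The claim follows from (A.8) and dominated convergence. ∎

Before the next lemma, note that if $T\to\infty$ and $T=o(d)$, then $TN/d\to v$ in $\mathbb P_{v/T}$-probability. Dominated convergence gives
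$$\int\mathbb E_w\big(\sin^2\sqrt{TN/d}-\sin^2\sqrt{Tw}\big)^2\rho(dw)=o(T^\theta).\tag{A.9}$$

**Lemma A.4 (Construction).** *Let $d\to\infty$, $T\to\infty$ and $T=O(d)$. If $T\le(1-\delta)t_{d,a}$ for a fixed $\delta>0$, there are symmetric $f\in\mathcal F_a$ with*
$$\|f-\sin^2\sqrt{TN/d}\|^2=o(T^\theta).$$
*If instead $T\le a^2$, the same holds with $f$ a polynomial in $N$ of degree at most $a$ without constant term.*

*Proof.* Let $Q_r$ be the polynomial of degree $r$ with $Q_r(\sin^2\varphi)=\sin^2(r\varphi)$. Then $0\le Q_r(s)\le1\wedge r^2s$ on $[0,1]$, and $Q_r(x/r^2)\to\sin^2\sqrt x$ locally uniformly as $r\to\infty$.

We use the following observation. Let $r\to\infty$, and let $S$ be a statistic such that $0\le S\le1$ and $r^2S\le CTN/d$ on events $\mathcal E_w$. Suppose that for each fixed $v$, we have $r^2S=(1+o(1))TN/d$ uniformly on $\mathcal E_{v/T}$. Then
$$\int\mathbb E_w\big[(Q_r(S)-\sin^2\sqrt{TN/d})^2;\mathcal E_w\big]\rho(dw)=o(T^\theta).\tag{A.10}$$
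Indeed, $TN/d$ has mean at most $v$ under $\mathbb P_{v/T}$. After substituting $w=v/T$, the integrand therefore tends to zero and is at most $C(1\wedge v)$.

Taking $S=N/d$ and $r=\lfloor\sqrt T\rfloor$ proves the second assertion.

For the first assertion, replace $a$ by the smallest positive integer with $T\le(1-\delta)t_{d,a}$. By passing to subsequences, we may assume that $a$ is constant or tends to infinity. Write $\bar h=d^{-1}\sum_jh_\lambda(Y_j)$.

*Case 1: $a$ is constant.* Take $\lambda=T/a^2$. Then $|h_\lambda|\le K$ with $K^2=Cd^{1-\delta}$. By Rosenthal's inequality,
$$\mathbb E_w(\bar h-q_\lambda(w))^{2r}\le C(1\wedge w)K^2/d,\qquad1\le r\le a.$$
Also, $|Q_a(x)-Q_a(s)|\le C(|x-s|+|x-s|^a)$ for $s\in[0,1]$ and $x\in\mathbb R$. Together with Lemma A.3, this gives
$$\int\mathbb E_w\{Q_a(\bar h)-Q_a(\Phi(\lambda w))\}^2\rho(dw)=o(T^\theta).$$
As $\mu$ concentrates at 1, $Q_a(\Phi(v))$ converges in $L^2(\rho)$ to $\sin^2(a\sqrt v)$. Since $Q_a(\bar h)\in\mathcal F_a$ and $T=o(d)$, the assertion follows from (A.9) and a diagonal argument.

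*Case 2: $a\to\infty$.* By minimality, $T\sim(1-\delta)t_{d,a}$, so $a=O(\sqrt d)$. Fix an integer $b$, a number $\varepsilon\in(0,1)$ and the measure $\mu$ such that
$$\alpha:=(1-\varepsilon)\Phi'(0)\,b^2/(b+1)^2>1-\delta/2.$$
Take $\lambda=T/(\alpha a^2)$. Then $\lambda\asymp\log(d/a)\to\infty$ and $|h_\lambda|\le K:=C(d/a)^{1/2-\delta/4}$.

We have $c(1\wedge v)\le\Phi(v)\le1-c$, because $\mu$ has a density, $\Phi'(0)>0$ and $\Phi(\infty)=\frac12$. By Lemma A.3, it follows that $0\le q_\lambda(w)\le1\wedge C\lambda w$ for large $d$.

Define
$$R=\frac1d\sum_j\int_0^{Y_j\wedge1}h_\lambda(y)\,dy,\qquad S=(1-\varepsilon)\frac Nd\Big\{R\,\frac{Q_b(\bar h)}{\bar h}+\varepsilon\Big\},\qquad f=Q_r(S),$$
where $r=\lfloor a/(b+1)\rfloor$. Note that $Q_b(s)/s$ is a polynomial of degree $b-1$ and that $\mathbb E_wR=q_\lambda(w)/w$. The function $f$ is a combination of products of at most $a$ univariate functions, and each product contains a factor $\mathbf 1\{Y_j\le1\}$. So $f\in\mathcal F_a$.

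Let $\mathcal E_w$ be the event that $N/d$, $R$ and $\bar h$ are all within $\lambda^{-2}$ of their $\mathbb P_w$-means. On this event, uniformly in $w$,
$$R\,\frac{Q_b(\bar h)}{\bar h}=\frac{Q_b(q_\lambda(w))}w+O(1/\lambda),\qquad0\le\frac{Q_b(q_\lambda(w))}w\le\frac1w\wedge C\lambda.$$
Since $N/d\le1\wedge(w+\lambda^{-2})$ there, we obtain for large $d$
$$0\le S\le(1-\varepsilon)(1+\varepsilon+C/\lambda)\le1,\qquad r^2S\le CTN/d.$$
For $w=v/T$ we have $\lambda w\to0$, so $Q_b(q_\lambda(w))/w\sim\lambda b^2\Phi'(0)$. By the choice of $\alpha$, this gives $r^2S=(1+o(1))TN/d$. Thus (A.10) holds.

It remains to treat the complement of $\mathcal E_w$. By Hoeffding's inequality, its probability is at most $p=6\exp\{-d/(2\lambda^4K^2)\}$. We have $|f|\le(CK)^a$. Both $f$ and $\sin^2\sqrt{TN/d}$ vanish on $\{N=0\}$, and $\mathbb P_w(N\ge1)\le d\,w$. So the complement contributes at most
$$(CK)^{2a}\int\min(p,d\,w)\,\rho(dw)\le C(CK)^{2a}d^\theta p^{1-\theta}.$$
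This tends to zero, since $\log(1/p)\ge c\,a(d/a)^{\delta/2}/\log^4(d/a)$ and $d/a\ge c\sqrt d$. ∎

Put $\varpi(w)=(1\wedge w)^{(1-\theta)/2}$ and
$$\|f\|_\varpi^2=\int\varpi(w)\,\mathbb E_wf^2\,\rho(dw)\le\|f\|^2.$$

**Lemma A.5 (Passing to ranks).** *Let $a\ge2$, and let $f\in\mathcal F_a$ be symmetric with $\Lambda f=0$. There is $f^*\in\mathcal V_a$ with $g_{f^*}=g_f$ and $\|f^*-f\|\le C\|f\|_\varpi$, where $C$ depends only on $\theta$.*

*Proof.* The construction is linear in $f$. By density, we may therefore assume that $f=\sum_m\beta_m\mathbf 1_{A_{c_m}}$ is a finite sum, with a permutation-invariant representation. Then
$$\sum_m\beta_mf_{c_m}=f-\bar u,\qquad\bar u=\frac1d\sum_ju(Y_j),\qquad u(y)=d\sum_m\beta_m\dot\ell_1(c_m)\mathbf 1\{y\le c_{m1}^{1/\theta}\}.$$
We have $\int_0^1u(y)\,dy^\theta=\Lambda f=0$. Write $\|u\|$ for the norm of $L^2((0,1],dy^\theta)$. By Hardy's inequalities, the maps
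$$u\mapsto y^{-\theta}\int_0^yu(s)\,ds^\theta\qquad\text{and}\qquad u\mapsto\int_y^1u(s)\,\frac{ds}s$$
are bounded on this space.

*Step 1: $\|u\|^2\le Cd\,\|f\|_\varpi^2$.* Put $e_w(y)=\mathbb E_wf(y,Y_2,\dots,Y_d)-g_f(w)$. By symmetry and Bessel's inequality, $d\,\mathbb E_we_w(Y_1)^2\le\mathbb E_wf^2$.

Let $\pi_y$ be the gamma law with shape $1-\theta$ and rate $y$, so that $we^{-wy}\rho(dw)\,dy=\pi_y(dw)\,dy^\theta$. We claim that
$$\frac{u(y)}d=\int e_w(y)\,\pi_y(dw)+\int_y^1\!\!\int e_w(s)(1-\theta-ws)\,\pi_s(dw)\frac{ds}s-\int e_w(\infty)\,\pi_1(dw).\tag{A.11}$$
By linearity, it suffices to check this for one indicator $\mathbf 1_{A_c}$. Put $y_j=c_j^{1/\theta}$ and $r=y_2+\dots+y_d$. Then $e_w(y)=e_w(\infty)+e^{-wr}\mathbf 1\{y\le y_1\}$. Since $\partial_s\pi_s=s^{-1}(1-\theta-ws)\pi_s$, the terms containing $e_w(\infty)$ cancel. What remains is
$$\mathbf 1\{y\le y_1\}\int e^{-wr}\pi_{y_1}(dw)=\mathbf 1\{y\le y_1\}\Big(\frac{y_1}{y_1+r}\Big)^{1-\theta}=\mathbf 1\{y\le y_1\}\,\dot\ell_1(c),$$
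as required.

Let $E(y)^2=\int e_w(y)^2\varpi(w)\pi_y(dw)$. Then $\int_0^1E(y)^2dy^\theta\le\|f\|_\varpi^2/d$. The integral $\int(1+wy)^2\varpi(w)^{-1}\pi_y(dw)$ is bounded for $y\le1$, because $\varpi(w)\ge\varpi(wy)$ and $wy$ has a fixed gamma law with shape $1-\theta$. By the Cauchy–Schwarz inequality, the first two terms in (A.11) are thus bounded in modulus by $CE(y)$ and $C\int_y^1E(s)\,ds/s$.

Likewise, the square of the last term is at most
$$C\int e_w(\infty)^2e^{-w}\varpi(w)\rho(dw)\le C\|f\|_\varpi^2/d.$$
Hardy's inequality completes this step.

*Step 2: there is a symmetric $\chi(Y_1,Y_2)\in\mathcal V_2$ with $\mathbb E_w\chi=\mathbb E_wu(Y_1)$ for all $w$ and $\|\chi\|\le C\|u\|$.* For $0<s<1$, let $\phi_s\in\mathcal V_2$ be the average over $p\in(0,1)$ of $f_c$ at $c=((ps)^\theta,((1-p)s)^\theta,0,\dots,0)$. With $x_j=1\wedge(Y_j/s)$,
$$\phi_s=1-(x_1+x_2-1)_+-\sum_{j=1}^2\frac{1-x_j^{2-\theta}}{2-\theta}.$$
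This is locally Lipschitz in $s$, uniformly in $Y$. At each $s$ it is differentiable for $\Lambda$-almost every $Y$. Hence the derivative $r_s=s^{-1}\partial_s(s^{2-\theta}\phi_s)$ exists in $L^2(\Lambda)$ and belongs to $\mathcal V_2$. It satisfies $|r_s|\le Cs^{-\theta}\mathbf 1\{Y_1\wedge Y_2\le s\}$.

Fix $w$ and put $m(s)=s^{-\theta}(1-e^{-ws})$. From the definition of $f_c$,
$$s^{2-\theta}\mathbb E_w\phi_s=s^2m(s)-2\int_0^sy\,m(y)\,dy,$$
so $\mathbb E_wr_s=sm'(s)$. Let $U(s)=\int_0^su(y)\,dy^\theta$ and
$$\chi=\int_0^1\{s^\theta u(s)-U(s)\}\,r_s\,\frac{ds}s.$$
The expression in braces is bounded and vanishes near zero, so $\chi\in\mathcal V_2$. Since $U(0)=U(1)=0$, integration by parts gives
$$\mathbb E_w\chi=\int_0^1u(s)\{s^\theta m(s)\}'ds=\mathbb E_wu(Y_1).$$
Finally, $|\chi|\le C\int_0^1\mathbf 1\{Y_1\wedge Y_2\le s\}\,|u(s)-s^{-\theta}U(s)|\,ds/s$, and $\Lambda(Y_1\wedge Y_2\le y)=(2y)^\theta$. Hardy's inequalities give $\|\chi\|\le C\|u\|$.

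*Step 3.* Let $\bar\chi$ be the average of $\chi(Y_i,Y_j)$ over all pairs, and put $f^*=f-\bar u+\bar\chi\in\mathcal V_a$. Under every $\mathbb P_w$, the difference $\bar\chi-\bar u$ is a centred U-statistic of degree two. So $g_{f^*}=g_f$, and
$$\|f^*-f\|^2\le\frac2d\,\big\|\chi-\tfrac12u(Y_1)-\tfrac12u(Y_2)\big\|^2\le\frac Cd\|u\|^2\le C\|f\|_\varpi^2.\qquad∎$$

**Proof of Theorem 2.2.** Write $t=t_{d,a}$, so that $t\to\infty$. Distinguishing $a\le d^{2/3}$ from $a>d^{2/3}$ shows that $t/d$ tends to $0$, or to $\infty$, exactly when $a^2(\log d)/d$ does. It also shows that $t\wedge d\asymp\min(a^2\log d,d)$.

*(i), upper bound.* Choose $f$ attaining $I^*_{d,a}$, normalized by $\|f\|^2=t^\theta$. Put $G_d=g_f(\cdot/t)$. By (A.1),
$$\int G_d\,d\rho=0,\qquad\int G_d^2\,d\rho\le1,\qquad t^{-\theta}I^*_{d,a}=\Big(\int G_d\log v\,d\rho\Big)^2.$$
By Lemma A.1 and Montel's theorem, every subsequence has a further subsequence converging locally uniformly to some $G$. By Fatou's lemma and (A.5), this limit satisfies the assumptions of Lemma A.2, with $\int G^2d\rho\le1$. Hence $\limsup t^{-\theta}I^*_{d,a}\le\kappa_\theta$.

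*(i), lower bound.* Fix a nonzero finite sum $G(v)=\sum_i\beta_i\sin^2\sqrt{\tau_iv}$ with $0<\tau_i<1$ and $\int G\,d\rho=0$. By Lemma A.4 and (A.9), there are symmetric $f_i\in\mathcal F_a$ with
$$\int\mathbb E_w(f_i-\sin^2\sqrt{\tau_itw})^2\rho(dw)=o(t^\theta).$$
In particular, $\|f_i\|^2=O(t^\theta)$ and $g_{f_i}(v/t)\to\sin^2\sqrt{\tau_iv}$ in $L^2(\rho)$, so (A.5) applies.

After changing $\beta_1$ by $o(1)$, the function $f=\sum_i\beta_if_i$ satisfies
$$\Lambda f=0,\qquad t^{-\theta}\|f\|^2\to\int G^2d\rho,\qquad t^{-\theta}D(f)\to-\int G\log v\,d\rho.$$
Also $\|f\|_\varpi^2=o(t^\theta)$, because $\int\varpi(v/t)G(v)^2\rho(dv)\to0$. By Lemma A.5 and (A.1), the same limits hold for $f^*\in\mathcal V_a$. Now (2.2) and the optimality statement in Lemma A.2 give $\liminf t^{-\theta}I_{d,a}\ge\kappa_\theta$.

*(ii), sufficiency.* Let $t/d\to\infty$. The sequences $(\sin^2\sqrt{\tau m})_{m\ge1}$, $\tau>0$, span a dense subspace of $\ell^2(p)$. Indeed, if $\sum_mp_mu_m\{1-\cos(x\sqrt m)\}=0$ for all $x$, then $u=0$ by uniqueness of the Fourier coefficients of an almost periodic function. So there is a finite combination $u$ of these sequences that has $\sum_mp_mu_m=0$ and is as close to $\xi$ as we wish.

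Apply Lemma A.4 with $T=\tau d$ to each term of $u$. Since $\Lambda$ has total mass $d^\theta$, a change of $o(1)$ in one coefficient yields a symmetric $f\in\mathcal F_a$ with $\Lambda f=0$ and $\|f-u_N\|^2=o(d^\theta)$. From $\mathbb E_wu_N^2\le C\min(1,d\,w)$, with $u_0=0$, we get $\|f\|_\varpi^2=o(d^\theta)$.

By Lemma A.5 and (A.2), the squared distance from $\zeta^\circ$ to $\mathcal V_a$ is therefore $o(d^\theta)$. By (2.2), this squared distance equals $I_d^*-I_{d,a}$.

*(ii), necessity.* Suppose that $I^*_{d,a}\sim I_d^*$ and $t/d\to\tau<\infty$ along a subsequence. Part (i) excludes $\tau=0$. The projection $f$ of $\zeta^\circ$ onto $\{f\in\mathcal F_a:\Lambda f=0\}$ satisfies $\|f-\zeta^\circ\|^2=o(d^\theta)$. Approximate $\xi$ by bounded sequences, and use (A.1), (A.2) and the Poisson limit of $N$ under $\mathbb P_{v/d}$. This gives
$$g_f(v/d)\to\Xi(v):=e^{-v}\sum_{m\ge1}\xi_m\frac{v^m}{m!}\qquad\text{in }L^2(\rho).$$
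By Lemma A.1, the entire function $\Xi$ then satisfies $|\Xi(z)|\le Ce^{C\sqrt{|z|}}$, and so does $\Xi'$. But with $\xi_0=0$ we have $\xi_{m+1}-\xi_m=1/(\theta-m)$ for all $m\ge0$. Hence, for $x>0$,
$$\Xi'(-x)=e^x\sum_{m\ge0}\frac{(-x)^m}{m!\,(\theta-m)}=e^x\Big\{\frac1\theta+\int_0^1\frac{1-e^{-xs}}{s^{1+\theta}}ds\Big\}\ge\frac{e^x}\theta,$$
a contradiction. Since $I_{d,a}\le I^*_{d,a}\le I_d^*$, part (ii) follows.

*(iii).* Part (i) holds for all sequences $a_d$. So there are $\delta>0$ and $d_0$ such that both quantities are within a factor 2 of $\kappa_\theta t^\theta$ whenever $d\ge d_0$ and $t\le\delta d$. For larger $a$, use monotonicity in $a$, the inequality $t_{d,a+1}\le4t_{d,a}$, and $I_d^*=O(d^\theta)$. For bounded $d$, all the quantities are positive and finite. ∎

**Proof of Theorem 2.4.** A polynomial $f$ in $N$ of degree at most $a$ without constant term is a combination of the functions
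$$\sum_{|J|=r}\mathbf 1_{A_{e_J}}=\binom dr-\binom{d-N}r,\qquad1\le r\le a.$$
The corresponding combination of the $f_{e_J}$ differs from $f$ by a multiple of $N$. This multiple is zero if $\Lambda f=0$. Such an $f$ therefore lies in the span of the $f_{e_J}$ with $|J|\le a$.

Parts (i) and (ii) now follow from the proof of Theorem 2.2 with $t=a^2$. We use Lemma A.1(b) and the second assertion of Lemma A.4, and Lemma A.5 is not needed. In the necessity part of (ii), bounded $a$ is excluded by (i) and monotonicity in $a$.

For (iii), the same argument as before leaves only bounded $a$ to consider. In that case, $g_f$ lies in the span of the functions $1-e^{-rw}$, $r\le a$, a finite-dimensional space that does not depend on $d$. By (A.1), $I^{\rm ec}_{d,a}$ is then bounded above. A single pair gives a positive lower bound. ∎
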